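# Converged but undecided: Equality at the fixed points of belief propagation

Claude

*Autonomous unpublished manuscript*

*Keywords:* Belief propagation, Min-sum, Tie breaking, Damping, Distributed constraints

## Abstract

Guarantees for min-sum belief propagation usually assume that there are no ties, and the standard remedy is to add small random unary costs. Cohen, Rachmut, Lev and Zivan showed that this remedy can fail on a single cycle when the algorithm oscillates.

We show that it can fail even when the algorithm converges. We construct a problem with five variables and two independent cycles on which undamped synchronous min-sum converges, and from iteration 25 on, every variable is indifferent among all of its values. This remains true after any change of at most $1/800$ in each unary and binary cost. The problem has a unique optimal solution and a tight linear programming relaxation. The example is minimal in two respects. For binary constraints with at most one cycle, or with at most two values per variable, random unary costs almost surely give every variable a unique best value whenever the undamped messages converge in finitely many iterations.

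We also determine when damping restores the remedy. Assume exact arithmetic, synchronous updates, and a rational damping factor $\lambda\in(0,1)$ applied at the variable-nodes. If no two binary constraints involve the same pair of variables, then almost surely no variable ever has two tied values. If such parallel constraints are permitted, this guarantee holds for all problems if and only if $1/(1-\lambda)$ is not an integer.

## 1. Introduction

Belief propagation [7] is a message-passing algorithm for problems that are described by graphical models. Its min-sum version is a standard incomplete method for constraint optimization, particularly in distributed settings [3,2]. Each variable adds up the cost vectors that it receives and selects a value with the smallest total.

The theory of this selection relies on the smallest total being attained only once. Under that assumption, a fixed point of min-sum yields an optimal solution on trees and on single-cycle graphs [10,4]. On general graphs it yields a solution that is optimal within a large neighborhood [11]. To enforce the assumption, Farinelli et al. [3] add a tiny random unary cost to each value of each variable. We call this the *unary method*.

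Cohen, Rachmut, Lev and Zivan [1] discovered that the unary method can fail. When min-sum oscillates on a single cycle, two beliefs may periodically consist of the same costs in a different order, and then they receive the same perturbation. Their paper leaves a natural picture of the method's scope, which its conclusion states informally: ties accompany oscillation, and the method works when the algorithm converges. The authors also ask about graphs with several cycles, about other ways to avoid ties, and about damping.

In this paper we determine how far the failure extends in two directions, convergence and damping. All results concern problems with unary and binary constraints, solved in exact arithmetic by synchronous min-sum from zero messages. Convergence means that the normalized messages stop changing after finitely many iterations. Our contributions are the following.

1. **Convergence does not prevent ties.** On a bipartite graph with two independent cycles, we give an open set of problems on which undamped min-sum converges with every variable indifferent among all of its values (Theorem 1). Hence no sufficiently small perturbation helps, whether it is random or chosen with full knowledge of the problem, and even if it changes the binary tables. The same behavior occurs on problems that encode arbitrary instances of minimum vertex cover (Theorem 4).
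2. **Two cycles and three values are necessary.** Our example has one variable with three values, and the others are Boolean. If all variables are Boolean, or if there is at most one cycle, the unary method almost surely gives every variable a unique best value whenever undamped min-sum converges (Theorems 2 and 3).
3. **Damping removes exact ties, with one family of exceptions.** Suppose that the variable-nodes damp their messages by a rational factor $\lambda\in(0,1)$. On every simple constraint graph, the unary method then almost surely prevents ties between values at all iterations (Theorem 5). With parallel constraints, this guarantee fails exactly for $\lambda=\frac12,\frac23,\frac34,\dots$ (Theorem 6).

Section 2 gives the background and discusses earlier work, and Section 3 sets up our tools. Section 4 studies equality after convergence, and Section 5 studies equality under damping. Section 6 concludes.

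## 2. Background

### 2.1. Constraint optimization

A *problem* consists of finitely many variables $X_i$ with finite domains $D_i$, a unary cost vector $\theta_i\in\mathbb R^{D_i}$ for each variable, and finitely many binary constraints. A constraint $e$ involves two distinct variables $X_i,X_j$ and has a cost table $c_e:D_i\times D_j\to\mathbb R$. The aim is to minimize
$$\sum_i\theta_i(x_i)+\sum_e c_e(x_i,x_j).$$
The numbers $\theta_i(x)$ and $c_e(x,y)$ are the *entries* of the problem. We allow negative entries, since adding a constant to a table or to a unary vector affects none of our conclusions.

The *constraint graph* has a vertex for each variable and an edge for each binary constraint. Two constraints on the same pair of variables are *parallel*, and they form a cycle of length two. The graph is *simple* if it has no parallel constraints.

### 2.2. Min-sum belief propagation

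We use the synchronous schedule of [1]. Every variable-node and function-node responds to the messages of the preceding iteration, and all messages at iteration 0 are zero. A unary function-node sends $\theta_i$ from iteration 1 on. Damping [2], with factor $\lambda\in[0,1)$, is applied only to the messages that variable-nodes send. Thus $Q^0=Q^1=0$, and for a constraint $e$ on $X_i,X_j$,
$$R^n_{e\to i}(x)=\min_{y\in D_j}\big[c_e(x,y)+Q^{n-1}_{j\to e}(y)\big]\qquad(n\ge1),\tag{1}$$
$$b^n_i=\theta_i+\sum_{e\ni i}R^n_{e\to i}\qquad(n\ge1),\tag{2}$$
$$Q^n_{i\to e}=\lambda Q^{n-1}_{i\to e}+(1-\lambda)\big(b^{n-1}_i-R^{n-1}_{e\to i}\big)\qquad(n\ge2).\tag{3}$$
We call $b_i^n$ the *belief* of $X_i$. The standard, undamped algorithm has $\lambda=0$.

Implementations also subtract a constant from each message. This changes no difference between two entries of a message or belief, so we omit it. We write $u\equiv v$ when $u-v$ is a constant vector.

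### 2.3. Ties in min-sum

Fixed points with ties have long been known to exist, which is why analyses of fixed points require unique minimizers [11,9]. Weiss, Yanover and Meltzer [12] study such fixed points for convex variants of belief propagation. In their experiments on Boolean grids, the convex variants converged to ties where the linear programming relaxation was fractional. When the relaxation was entirely fractional, ordinary belief propagation never converged, although a tied fixed point existed. Our question is whether ordinary min-sum can actually *reach* such a point on a set of problems of positive measure.

Random perturbation is known to succeed in special settings. For minimum-cost flow, for example, it makes the optimum unique, and belief propagation then finds that optimum [5].

The work closest to ours is [1]. Its ties survive unary perturbation, but they occur on a single cycle during oscillation. It analyzes them by asking which costs were summed to form a belief, following the backtrack cost trees of [15]. Our arguments about coefficients develop this idea. Damping has been studied mainly for its effect on convergence and solution quality [2,14], and its effect on ties is left as future work in [1].

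## 3. Preliminaries

**Definition 1.** Min-sum *converges* if $Q^{n+1}_{i\to e}\equiv Q^n_{i\to e}$ for all $i,e$ and all sufficiently large $n$.

**Definition 2.** A variable has *assignment equality* [1] at an iteration if two entries of its belief are equal. It is *undecided* if its belief has more than one minimizer. It is *fully tied* if it has at least two values and its belief is a constant vector.

**Definition 3.** The unary costs are *generic* if no nontrivial rational linear combination of the entries $\theta_i(x)$ lies in the rational span of the entries of the binary tables.

For fixed binary tables, the non-generic unary costs lie in a countable union of hyperplanes. Hence the unary method, with noise drawn from any distribution that has a density, produces generic unary costs with probability 1. When the unary costs are generic, every rational combination of the entries of the problem has a well-defined *coefficient* of each $\theta_i(x)$.

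Until Section 5 we assume that $\lambda=0$.

**Observation 1.** Every message is sent twice: $Q^{2t}=Q^{2t+1}$ and $R^{2t+1}=R^{2t+2}$ for $t\ge0$.

This follows from (1)–(3) by induction. We denote these messages by $Q^{(t)}$ and $R^{(t)}$, and we call them the messages of *round* $t$. They satisfy
$$R^{(t)}_{e\to i}(x)=\min_y\big[c_e(x,y)+Q^{(t)}_{j\to e}(y)\big],\qquad b_i^{(t)}=\theta_i+\sum_{e\ni i}R^{(t)}_{e\to i},\qquad Q^{(t+1)}_{i\to e}=b_i^{(t)}-R^{(t)}_{e\to i}.\tag{4}$$
The algorithm starts from $Q^{(0)}=0$, but (4) can be run from any initial messages.

Next we recall the standard notion of reparameterization [9,13]. Let $g$ assign a vector $g_{e,i}\in\mathbb R^{D_i}$ to each constraint $e$ and each of its variables $X_i$. For a problem $P$, let $P^g$ be the problem whose tables and unary costs are
$$c_e(x,y)+g_{e,i}(x)+g_{e,j}(y)\qquad\text{and}\qquad\theta_i-\sum_{e\ni i}g_{e,i}.$$
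Every complete assignment has the same cost in $P$ and in $P^g$.

**Lemma 1.** *Let $Q,R$ be the messages of (4) on $P$, started from $Q^{(0)}_{i\to e}=g_{e,i}$. Then the messages on $P^g$, started from zero, are $Q^{(t)}_{i\to e}-g_{e,i}$ and $R^{(t)}_{e\to i}+g_{e,i}$. The two runs have the same beliefs.*

**Proof.** The claim holds for $Q^{(0)}$. Suppose that it holds for $Q^{(t)}$. Then $g_{e,j}$ cancels inside the minimum in (4), which gives the claim for $R^{(t)}$. The remaining vectors $g_{e,i}$ cancel in the belief. The last equation of (4) now gives the claim for $Q^{(t+1)}$. □

## 4. Conditions for equality after convergence

### 4.1. Two cycles

Fix $L\ge2$. The graph $\Theta_L$ consists of a variable $X\in\{1,2,3\}$ and a variable $Y\in\{0,1\}$, joined by three internally disjoint paths of length $L$. The interior variables of path $k\in\{1,2,3\}$ are $W_{k,1},\dots,W_{k,L-1}\in\{0,1\}$. This graph is simple and bipartite, and it has two independent cycles.

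Each variable on path $k$ has a *bit* on that path. With $[\cdot]$ denoting an indicator, the bits are
$$p_{k,0}=[X=k],\qquad p_{k,l}=W_{k,l}\quad(0<l<L),\qquad p_{1,L}=p_{3,L}=Y,\qquad p_{2,L}=1-Y.$$
Let $e_{k,l}$ be the $l$-th constraint on path $k$, counted from $X$. A pair of values in its table is *allowed* if $p_{k,l-1}=p_{k,l}$, and it is *forbidden* otherwise. Every value belongs to an allowed pair in each of its tables.

An assignment that uses only allowed pairs satisfies
$$Y+(1-Y)+Y=p_{1,0}+p_{2,0}+p_{3,0}=1.\tag{5}$$
There is therefore exactly one such assignment, and it has $Y=0$ and $X=2$.

Let $P_0$ be the problem with zero unary costs, cost 0 on allowed pairs, and cost $M$ on forbidden pairs. Put $\nu=(1,4,1)$ and $\rho=(3,2,3)$. For each constraint $e_{k,l}$, let $g^0$ assign the vector $-\nu_kp_{k,l-1}$ to the endpoint nearer to $X$, and the vector $\rho_kp_{k,l}$ to the other endpoint. Define
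$$P_{L,M}=(P_0)^{g^0}.$$

**Theorem 1.** *Let $L\ge2$ and $M\ge7$. Let $P$ be any problem on $\Theta_L$ whose unary and binary entries each differ from those of $P_{L,M}$ by at most $1/(400L)$. Then:*

1. *Undamped min-sum converges on $P$, and every variable is fully tied at every iteration $n\ge12L+1$.*
2. *$P$ has a unique optimal solution, and every other assignment costs at least $M-\frac1{10}$ more.*
3. *This solution is also the unique optimum of the standard linear programming relaxation of $P$.*

The relaxation in part 3 minimizes the expected cost over distributions on the variables and on the constraints that have consistent marginals [13].

The proof has two steps. We first show that a whole neighborhood of $g^0$, used as initial messages, is erased in finitely many rounds. We then show that a perturbation of the costs amounts to a perturbation of the initial messages and of the forbidden entries.

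**Definition 4.** A problem on $\Theta_L$ is *plain* if its unary costs are zero, its allowed pairs cost zero, and its forbidden pairs cost at least 6. One exception is permitted: the *special pair* $(W_{3,L-1},Y)=(0,1)$ may have any nonnegative cost.

This exception, and the input $\zeta$ in the next lemma, are needed only in Section 4.3.

**Lemma 2.** *Run (4) on a plain problem, from initial messages that are entrywise within $\frac1{20}$ of $g^0$. Suppose that in round $t$ an additional vector $\zeta(t)Y$ is added to the belief of $Y$, where $|\zeta(t)|\le\frac1{10}$ for all $t$ and $\zeta(t)=0$ for $t\ge3L$. Then:*

1. *For $t\ge6L$, all messages $R^{(t)}$ on the paths are constant vectors.*
2. *For $t\ge L$, the three path messages that $Y$ receives in round $t$ sum, up to a constant, to $B(t)Y$ with $B(t)\le0$.*

**Proof.** We first compute the run with all forbidden pairs omitted from the minima. We then check that restoring them changes nothing.

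Say that a message on path $k$ has *signal* $s$ if it is $\equiv sp$, where $p$ is the bit of its variable on that path. Every $R$ message has a signal. Signals travel along a path unchanged, at one edge per round. Let $r_k(t)$ be the signal that $X$ receives on path $k$ in round $t$, and let $-m_k(t)$ be the signal that $Y$ receives. For $t<L$ these come from the initial messages, so $r(t)$ is within $0.1$ of $\rho$ and $m(t)$ is within $0.1$ of $\nu$, coordinatewise.

Up to a constant, the message that $X$ sends on path $k$ in round $t+1$ has entry 0 at the value $k$ and entry $r_j(t)$ at each value $j\ne k$. Hence
$$m_k(t+L)=\min_{j\ne k}r_j(t).\tag{6}$$
The belief of $Y$ is $\equiv(B(t)+\zeta(t))Y$, where $B=m_2-m_1-m_3$. Subtracting the message received on each path gives
$$r(t+L)=\big(m_2-m_3+\zeta,\ \ m_1+m_3-\zeta,\ \ m_2-m_1+\zeta\big),\tag{7}$$
with the right side evaluated at $t$. In particular, $r(t)$ is within $0.3$ of $(3,2,3)$ for all $t<2L$.

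Fix $t$ with $0\le t<2L$. Put
$$\alpha=r_2(t)\in[1.7,2.3],\qquad \beta=\min\{r_1(t),r_3(t)\}\in[2.7,3.3],$$
and let $\gamma=\beta-\alpha+\zeta(t+L)\in[0.3,1.7]$ and $\omega=2\alpha-\zeta(t+L)\in[3.3,4.7]$. Applying (6) and (7) alternately, we obtain
$$\begin{aligned}
m(t+L)&=(\alpha,\beta,\alpha), & r(t+2L)&=(\gamma,\omega,\gamma),\\
m(t+3L)&=(\gamma,\gamma,\gamma), & r(t+4L)&=(0,2\gamma,0),\\
m(t+5L)&=(0,0,0), & r(t+6L)&=(0,0,0).
\end{aligned}\tag{8}$$
All later terms of this sequence are zero. As $t$ ranges over $0,\dots,2L-1$, we obtain $r$ in every round and $m$ in every round from $L$ on. Both vanish from round $6L$ on. The signal of any $R$ message reaches $X$ or $Y$ in the same round or a later one, so part 1 follows. From round $L$ on, $B$ equals $\beta-2\alpha<0$, or $-\gamma<0$, or 0. This gives part 2.

It remains to restore the forbidden pairs. All the numbers $r_k(t)$ and $m_k(t)$ lie in $[0,5]$, so any two entries of a $Q$ message differ by at most 5. Every value has an allowed partner, and therefore a pair of cost at least 6 never lowers a minimum.

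Consider the special pair $(0,1)$. In the message to $Y$ it competes with the allowed pair $(1,1)$, which is at least as good because $-m_3\le0$. In the message to $W_{3,L-1}$ it competes with the allowed pair $(0,0)$, which is at least as good because $r_3\ge0$. By induction on the round, the run we computed is the true run. □

**Lemma 3.** *Let $E$ be a problem on $\Theta_L$ whose entries have absolute value at most $\varepsilon$. Then, up to additive constants in the unary vectors, $E=F^h$, where:*

1. *the entries of $h$ have absolute value at most $18L\varepsilon$;*
2. *$F$ has zero unary costs, is zero on allowed pairs, and has absolute value at most $37L\varepsilon$ on forbidden pairs.*

**Proof.** In the table of $e_{k,l}$, each value $x$ of the endpoint nearer to $X$ belongs to exactly one allowed pair. Let $u_{k,l}(x)$ be the entry of $E$ at that pair. Add each vector $u_{k,l}$ to the unary vector of that endpoint, and call the resulting unary vectors $\bar\theta$. Put
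$$\eta_{k,0}=\bar\theta_X(k),\qquad \eta_{k,l}=\bar\theta_{W_{k,l}}(1)-\bar\theta_{W_{k,l}}(0)\quad(0<l<L),\qquad \eta=\bar\theta_Y(1)-\bar\theta_Y(0).$$
Then $|\eta_{k,l}|\le4\varepsilon$ for $0\le l<L$, and $|\eta|\le2\varepsilon$. For $1\le l\le L$, define
$$\tau_{k,l}=\eta_{k,0}+\dots+\eta_{k,l-1},\qquad s=\eta+\tau_{1,L}-\tau_{2,L}+\tau_{3,L},\qquad z_{k,l}=\tau_{k,l}-s.$$
We have $|z_{k,l}|\le(16L+2)\varepsilon\le17L\varepsilon$.

On $e_{k,l}$, let $h$ assign $u_{k,l}-z_{k,l}p_{k,l-1}$ to the endpoint nearer to $X$, and $z_{k,l}p_{k,l}$ to the other endpoint. This gives part 1. Define the tables of $F$ by subtracting these two vectors from the tables of $E$. On an allowed pair the two bits agree, so the result is zero. On a forbidden pair its absolute value is at most $\varepsilon+36L\varepsilon\le37L\varepsilon$.

Finally, we must show that $\theta_i+\sum_{e\ni i}h_{e,i}$ is a constant vector, where $\theta$ denotes the unary costs of $E$.

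- At $X$, its entry at $k$ is $\eta_{k,0}-z_{k,1}=s$.
- At $W_{k,l}$, its two entries differ by $\eta_{k,l}+z_{k,l}-z_{k,l+1}=0$.
- At $Y$, its two entries differ by $\eta+z_{1,L}-z_{2,L}+z_{3,L}=0$. □

**Proof of Theorem 1.** Apply Lemma 3 to the entrywise difference $E=P-P_{L,M}$, with $\varepsilon=1/(400L)$. Up to additive constants,
$$P=(P_0+F)^{g^0+h}.$$
The entries of $h$ have absolute value at most $\frac{18}{400}<\frac1{20}$. The forbidden pairs of $P_0+F$ cost at least $M-\frac1{10}$, so $P_0+F$ is plain.

Apply Lemma 2 to $P_0+F$, with initial messages $g^0+h$ and with $\zeta=0$. From round $6L$ on, all $R$ messages and all beliefs are constant vectors. From round $6L+1$ on, so are all $Q$ messages. Lemma 1 and Observation 1 give part 1.

Reparameterization preserves the cost of each assignment and the objective of the relaxation, so it suffices to prove parts 2 and 3 for $P_0+F$. By (5), exactly one assignment avoids all forbidden pairs. This gives part 2.

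An optimum of the relaxation has cost zero, so it is supported on allowed pairs. The expectation of the bit is then constant along each path. Thus (5) holds in expectation, and $Y=0$ with probability 1. This determines every bit, and hence all the distributions. □

**Example 1.** For $L=2$, the graph is $K_{2,3}$. Take $M=7$, and add constants to make the entries nonnegative. The unary costs are
$$\theta_X=(1,4,1),\qquad\theta_{W_{1,1}}=\theta_{W_{3,1}}=(2,0),\qquad\theta_{W_{2,1}}=(0,2),\qquad\theta_Y=(4,0).$$
The two constraints on each path have the following costs, as a function of the bits $(p_{k,l-1},p_{k,l})$.

| Path | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| 1 and 3 | 0 | 10 | 6 | 2 |
| 2 | 2 | 11 | 5 | 0 |

By (6) and (7), the run is as follows.

| Rounds | $b_X\equiv r$ | $m$ | $b_Y(1)-b_Y(0)$ |
|---|---|---|---|
| 0–1 | $(3,2,3)$ | $(1,4,1)$ | $2$ |
| 2–3 | $(3,2,3)$ | $(2,3,2)$ | $-1$ |
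| 4–5 | $(1,4,1)$ | $(2,3,2)$ | $-1$ |
| 6–7 | $(1,4,1)$ | $(1,1,1)$ | $-1$ |
| 8–9 | $(0,2,0)$ | $(1,1,1)$ | $-1$ |
| 10–11 | $(0,2,0)$ | $(0,0,0)$ | $0$ |
| 12 and later | $(0,0,0)$ | $(0,0,0)$ | $0$ |

A perturbation of size at most $1/800$ can change the earlier rows, but it leaves the last row exactly as it is. This covers the whole range $[10^{-8},10^{-4}]$ of unary noise used in the experiments of [1].

Since $M$ is arbitrary, a large gap between the best and the second-best solution offers no protection. Since $\Theta_L$ has girth $2L$, neither does the absence of short cycles.

### 4.2. Two values or one cycle

We now show that the construction needs both its three-valued variable and its second cycle. Parallel constraints are permitted in this subsection.

Suppose that min-sum converges. Fix a sufficiently late round, and drop the superscripts. There are constants $\kappa_{i,e}$ such that
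$$Q_{i\to e}=b_i-R_{e\to i}+\kappa_{i,e}.\tag{9}$$
By (4), all entries of messages and beliefs are *integer* combinations of the entries of the problem. The same therefore holds for the constants $\kappa_{i,e}$. Define
$$b_e(x,y)=c_e(x,y)+Q_{i\to e}(x)+Q_{j\to e}(y),$$
and let $T_i$ and $T_e$ be the sets of minimizers of $b_i$ and $b_e$. The following consistency property is standard [9,12].

**Observation 2.** The projection of $T_e$ onto $D_i$ is $T_i$.

Indeed, $\min_yb_e(x,y)=Q_{i\to e}(x)+R_{e\to i}(x)=b_i(x)+\kappa_{i,e}$.

**Theorem 2.** *Suppose that every domain has at most two values and that the unary costs are generic. If undamped min-sum converges, then no variable is undecided after convergence.*

**Proof.** Suppose that the set $S$ of undecided variables is nonempty. For a vector $v$ on $\{0,1\}$, write $\partial v=v(1)-v(0)$. For $i\in S$ we have $\partial b_i=0$, so (9) gives $\partial Q_{i\to e}=-\partial R_{e\to i}$. By the definition of $b_i$,
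$$\sum_{i\in S}\partial\theta_i=\sum_{i\in S}\sum_{e\ni i}\partial Q_{i\to e}.\tag{10}$$
We group the right side by constraints. We claim that each constraint $e$ contributes a quantity in which all unary coefficients are even.

First suppose that $T_e$ is $\{(0,0),(1,1)\}$ or $\{(0,1),(1,0)\}$. By Observation 2, both endpoints $i,j$ belong to $S$. The two minimal entries of $b_e$ are equal, so one of the numbers $\partial Q_{i\to e}\pm\partial Q_{j\to e}$ is a difference of two entries of $c_e$. Its unary coefficients vanish. Hence the unary coefficients of the contribution $\partial Q_{i\to e}+\partial Q_{j\to e}$ are even.

Otherwise, let $i\in S$ be an endpoint of $e$. By Observation 2, both values of $X_i$ occur in $T_e$. Since $T_e$ is not one of the two sets above, it contains $(0,y)$ and $(1,y)$ for some $y$. Then $\partial Q_{i\to e}=c_e(0,y)-c_e(1,y)$, whose unary coefficients vanish. This proves the claim.

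For $i\in S$, the coefficient of $\theta_i(1)$ is therefore even on the right side of (10). It equals 1 on the left side, which is a contradiction. □

This parity argument suggests why the construction works. A Boolean cycle that negates its own value imposes $Y=1-Y$, an equation with coefficient 2. In (5) the coefficient of $Y$ is 1. Consequently, Lemma 3 locates the tied fixed point using only additions and subtractions, and min-sum is able to reach it exactly.

The next theorem is essentially contained in the classical single-cycle analysis [10,4], and it agrees with the discussion in [1]. For completeness, we give a short proof for generic unary costs, using graph covers as in [8].

**Theorem 3.** *Suppose that each component of the constraint graph has at most one cycle and that the unary costs are generic. If undamped min-sum converges, then no variable is undecided after convergence.*

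**Proof.** We may assume that the graph is connected. An *$N$-fold cover* replaces each variable by $N$ copies, and each constraint by a perfect matching between the copies of its endpoints. An assignment to a cover is *tight* if it uses only values from the sets $T_i$ and pairs from the sets $T_e$.

Let $d_i$ be the degree of $X_i$. By (9),
$$\sum_{e\ni i}Q_{i\to e}=(d_i-1)b_i+\theta_i+\sum_{e\ni i}\kappa_{i,e}.$$
Summing $b_e$ over the edges of an $N$-fold cover now shows that every tight assignment has cost $N\Phi$, where
$$\Phi=\sum_e\min b_e-\sum_i\Big((d_i-1)\min b_i+\sum_{e\ni i}\kappa_{i,e}\Big).$$
Let $w_{i,x}\in\mathbb Z$ be the coefficient of $\theta_i(x)$ in $\Phi$. By comparing coefficients, a tight assignment gives the value $x$ to exactly $Nw_{i,x}$ copies of $X_i$. This number must be 0 or $N$, and $w_{i,x}$ does not depend on the cover. Thus all tight assignments of all finite covers are copies of a single assignment $x^*$.

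If the graph is a tree, Observation 2 extends any value in $T_i$ to a tight assignment. Hence $T_i=\{x_i^*\}$.

Otherwise, orient the cycle. Form a directed graph on the pairs $(i,x)$ with $X_i$ on the cycle and $x\in T_i$, whose arcs are given by the sets $T_e$. By Observation 2, every node has an incoming arc and an outgoing arc, so a closed walk exists. Every closed walk defines a tight assignment to a cover of the cycle, and Observation 2 extends it to the copies of the attached trees. Hence every closed walk stays on the directed cycle formed by $x^*$.

Following arcs from any node, forward or backward, eventually leads to a closed walk, and therefore to the cycle of $x^*$. So every node lies on a closed walk, and $T_i=\{x_i^*\}$ for all variables on the cycle.

For a variable off the cycle, extend any value in $T_i$ along the path to the cycle, using Observation 2. The extension arrives at the value given by $x^*$, and it continues to a tight assignment of the whole graph. Thus $T_i=\{x_i^*\}$ here as well. □

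### 4.3. Many cycles

The problem of Theorem 1 is easy to solve by other means. We now show that the same final beliefs can conceal an arbitrary instance of minimum vertex cover, which is NP-hard [6].

**Theorem 4.** *Given a simple graph $H$ with at least one edge, one can construct in polynomial time a problem $P_H$ with $5|V(H)|$ variables, a simple constraint graph, and domains of size two or three. There is an $\varepsilon>0$, depending on $H$, such that the following hold for every problem that is entrywise within $\varepsilon$ of $P_H$.*

1. *Undamped min-sum converges, and every variable is fully tied at every iteration $n\ge25$.*
2. *In every optimal solution, the values of $|V(H)|$ designated Boolean variables form the indicator vector of a minimum vertex cover of $H$.*

**Proof.** Let $\Delta$ be the maximum degree of $H$, and put $J=1/(30\Delta)$. For each vertex $v$, take a copy of $P_0$ with $L=2$ and $M=7$, and lower the cost of its special pair to $J$. Denote its variable $Y$ by $Y_v$. For each edge $uv$, add a *cover constraint*, which costs $2J$ when $Y_u=Y_v=0$ and costs zero otherwise. Obtain $P_H$ by reparameterizing each copy with $g^0$.

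We prove part 2 first, working with the costs before reparameterization. The cheapest assignment to a copy costs 0 when $Y_v=0$. It costs $J$ when $Y_v=1$: some forbidden pair must be used, and taking $X=1$ allows us to use only the special pair.

Thus, if $S=\{v:Y_v=1\}$ leaves $a$ edges uncovered, the least possible cost is $J(|S|+2a)$. Let $\tau$ be the size of a minimum vertex cover. Since $|S|+a\ge\tau$, this cost is $J\tau$ when $S$ is a minimum vertex cover, and it is at least $J(\tau+1)$ otherwise. Part 2 follows for small $\varepsilon$.

For part 1, let $\delta$ be the perturbation of a cover table. On the three pairs other than $(0,0)$, it equals $f(x)+f'(y)$, where
$$f(x)=\delta(x,1),\qquad f'(1)=0,\qquad f'(0)=\delta(1,0)-\delta(1,1).$$
Move $f$ and $f'$ into the unary costs by reparameterization, and then apply Lemma 3 to each copy. For small $\varepsilon$, Lemma 1 reduces our task to a run with the following properties:

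- Each copy is plain, and its initial messages are within $\frac1{20}$ of $g^0$.
- Each cover table is zero, except for an entry $J'\in[J,3J]$ at $(0,0)$.

If a cover constraint receives a message $\equiv qY_v$, it sends the other endpoint a message
$$\equiv\big(\min\{0,q\}-\min\{J',q\}\big)Y_u.$$
This coefficient lies in $[-3J,0]$, and it is zero when $q\le0$. The total input $\zeta(t)$ from the cover constraints to any copy therefore satisfies $|\zeta(t)|\le3J\Delta=\frac1{10}$.

Consider a modified run in which the cover constraints send zero vectors from round $L+1$ on. Lemma 2 applies to each copy in this run. By part 2 of that lemma, every message sent to a cover constraint from round $L+1$ on has $q\le0$, since $q$ is a sum of nonpositive terms. The true update would then also produce a constant vector. So the modified run agrees with the true run up to constants, and part 1 of Lemma 2 completes the proof. □

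## 5. Conditions for equality under damping

We now let $\lambda\in(0,1)$ be rational, and we put $\mu=1-\lambda$. Under the schedule (1)–(3), a message is damped once per iteration while it remains at a variable-node, but it spends an undamped iteration at each function-node. As a result, the largest denominator in a message is contributed only by the sender's own unary cost. This prevents the cancellations on which ties depend.

**Theorem 5.** *Suppose that $\lambda\in(0,1)$ is rational, the constraint graph is simple, and the unary costs are generic. Then, in the run (1)–(3), no variable has assignment equality at any iteration $n\ge1$.*

**Proof.** Write $\lambda=a/q$ in lowest terms, so that $q\ge2$ and $\mu=(q-a)/q$. We claim that for $n\ge2$, the coefficient of $\theta_j(y)$ in $Q^n_{l\to e}(z)$ belongs to
$$\lambda^{n-2}\mu\,[(l,z)=(j,y)]+q^{-(n-2)}\mathbb Z.\tag{11}$$
In particular, all unary coefficients of $Q^n$ belong to $q^{-(n-1)}\mathbb Z$. This consequence also holds for $Q^1=0$.

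The claim is true for $n=2$, because $R^1$ consists of table entries. For $n\ge3$,
$$Q^n_{l\to e}=\lambda Q^{n-1}_{l\to e}+\mu\theta_l+\mu\sum_{f\ni l,\ f\ne e}R^{n-1}_{f\to l}.$$
By induction, the first term has the form (11). The second has coefficients in $q^{-1}\mathbb Z\subseteq q^{-(n-2)}\mathbb Z$. Each entry of $R^{n-1}$ is a table entry plus an entry of $Q^{n-2}$, so the third term also has coefficients in $q^{-(n-2)}\mathbb Z$. This proves the claim.

Now let $x\ne x'$ be values of $X_i$. For each constraint $e\ni i$, let $j_e$ be its other endpoint. Let $y_e$ and $y_e'$ attain the minimum in (1) for $x$ and $x'$, respectively. Apart from binary table entries, $b_i^n(x)-b_i^n(x')$ equals
$$\theta_i(x)-\theta_i(x')+\sum_{e\ni i}\big(Q^{n-1}_{j_e\to e}(y_e)-Q^{n-1}_{j_e\to e}(y'_e)\big).\tag{12}$$
It suffices to find a nonzero unary coefficient in (12).

If $n\le2$, or if $y_e=y_e'$ for every $e$, then the sum vanishes and the coefficient of $\theta_i(x)$ is 1.

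Otherwise, $n\ge3$ and $y_e\ne y_e'$ for some $e$. Since the graph is simple, no other message in the sum is sent by $X_{j_e}$. By (11), the coefficient of $\theta_{j_e}(y_e)$ in (12) belongs to
$$\frac{a^{n-3}(q-a)}{q^{n-2}}+q^{-(n-3)}\mathbb Z.$$
This set does not contain zero, because $a^{n-3}(q-a)$ is coprime to $q$. □

Parallel constraints occur in the two-variable cycles of [1] and in the split factor graphs of [2]. They allow the terms with the largest denominator to cancel each other. The answer then depends on the arithmetic of $\lambda$.

**Theorem 6.** *Let $\lambda\in(0,1)$ be rational, and permit parallel constraints.*

1. *If $1/(1-\lambda)$ is not an integer, then for every problem with generic unary costs, no variable has assignment equality at any iteration $n\ge1$ of (1)–(3).*
2. *If $1/(1-\lambda)$ is an integer, then there are binary constraints on two variables such that, for all unary costs with entries in $[0,1]$, both variables are fully tied at iteration 5.*

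**Proof.** For part 1, note that $\lambda\in\mathbb Z[\mu]$. By induction on (1)–(3), all unary coefficients of all $Q$ and $R$ messages belong to $\mu\mathbb Z[\mu]$. For $x\ne x'$, the coefficient of $\theta_i(x)$ in $b_i^n(x)-b_i^n(x')$ is therefore $1+\mu\pi(\mu)$, for some integer polynomial $\pi$. If this coefficient vanishes, then $\mu$ is a rational root of an integer polynomial with constant term 1. Its numerator is then 1, contrary to the assumption.

For part 2, let $\mu=1/K$, where $K\ge2$. Take two variables with domain $\mathbb Z/K\mathbb Z$. For each shift $s\in\mathbb Z/K\mathbb Z$, include $K$ copies of the constraint that costs 0 when $X_2=X_1+s$ and costs 2 otherwise. There are $K^2$ constraints in total. Let $s_e$ be the shift of constraint $e$.

A constraint simply shifts any message whose entries differ by at most 2, and this covers all the $Q$ messages below. Moreover, the sum of the shifts of a fixed vector over all $K^2$ constraints is a constant vector. The messages $R^1$ and $R^2$ are zero, so
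$$Q^2_{i\to e}=\mu\theta_i,\qquad Q^3_{i\to e}=(1-\lambda^2)\theta_i,\qquad R^3_{e\to1}(x)=\mu\theta_2(x+s_e).$$
Hence $b_1^3\equiv\theta_1$, and
$$Q^4_{1\to e}(x)\equiv(1-\lambda^3)\theta_1(x)-\mu^2\theta_2(x+s_e).$$
It follows that
$$R^5_{e\to2}(y)\equiv(1-\lambda^3)\theta_1(y-s_e)-\mu^2\theta_2(y).$$
Summing over $e$ gives $b_2^5\equiv(1-K^2\mu^2)\theta_2=0$. The argument for $X_1$ is symmetric. □

**Example 2.** With $\lambda=0.7$, the unary method almost surely prevents assignment equality on every problem. With $\lambda=0.5$ or $\lambda=0.9$, it does so on every simple graph, but it can fail with probability 1 when there are parallel constraints.

Theorems 5 and 6 concern exact equality at finite iterations. They give no lower bound on the difference between two entries of a belief, and they do not exclude that this difference tends to zero.

## 6. Conclusion

The ties discovered in [1] are not confined to oscillation. With two independent cycles and one three-valued variable, undamped min-sum can converge to beliefs that express no preference at all, throughout an open set of problems. The assumption of unique minimizers at a fixed point therefore cannot, in general, be justified by a small perturbation of the costs. For binary constraints and finite convergence, it can be so justified when the variables are Boolean or when there is at most one cycle. With rational damping at the variable-nodes and the synchronous schedule, the unary method almost surely prevents exact assignment equality on all simple graphs.

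Two questions remain open. First, our construction uses three paths of equal length, and we do not know whether every connected graph with two independent cycles admits an open set of problems that converge with ties. Second, a quantitative version of Theorem 5 would tell us how much numerical precision damping needs in order to break ties in practice.
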